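# A short proof of the tail characterisation for degree distributions under general preferential attachment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the general preferential attachment (GPA) model, a node attracts new edges according to a preference function of its degree. Boughen, Lee and Palacios Ramirez showed that the increments of this function determine the tail behaviour of the limiting degree distribution. Their proof rests on a formula obtained from the limit theory of general branching processes, and on criteria from the theory of discrete extremes. In this paper, we give a proof that needs neither. The formula follows from the expected one-step changes of two sums over the nodes, and one application of the mean value theorem then handles bounded and unbounded preference functions together. The domains of attraction are verified directly, which also yields the exact condition for regular variation.

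**Keywords:** Preferential attachment · Degree distribution · Discrete extremes · Regular variation

**AMS Subject Classification:** 05C80 · 60G70

## 1 Introduction

Growing networks often contain a few nodes with very many connections, and the frequency of such nodes is described by the tail of the degree distribution. How often this tail is regularly varying in real networks is disputed (Broido and Clauset, 2019; Voitalov et al, 2019). It is therefore useful to know which growth rules produce which tails.

The model of Barabási and Albert (1999), in which a node attracts edges linearly in its degree, produces a power law. The general preferential attachment (GPA) model replaces the linear rule by a *preference function* $b(k)$. Krapivsky and Redner (2001) used rate equations to predict its limiting degree distribution, including the exponent for asymptotically linear $b$. Rudas et al (2007) proved the formula for this distribution by embedding the tree in a continuous-time branching process and applying the ratio limit theorem of Nerman (1981). Two later approaches avoid the embedding. Choi et al (2016) combine a fluid limit with the spectral theory of semigroups, assuming $b(k)=o(k)$. Ben-Hamou et al (2026) use stochastic approximation and a coupling of non-linear Markov processes, for a range of power functions.

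Boughen et al (2025) connected the GPA model to extreme value theory. They substituted the formula of Rudas et al (2007) into a quantity $\Omega(F,k)$ due to Shimura (2012), and showed that its limit is the limiting increment of $b$ divided by the Malthusian parameter. Shimura's theorems then give the maximum domain of attraction (MDA). The substitution is elementary, but the complete proof contains the branching process theory behind the formula.

This paper proves their characterisation directly from the attachment rule. Counting the nodes of degree greater than $k$ gives the limiting distribution up to one constant. Counting edges bounds that constant from above, and one weighted count of the nodes bounds it from below. The mean value theorem then compares $\Omega(F,k)$ with an increment of $b$ at every $k$. None of the results cited above is used in the proofs.

Several of the ingredients are known. The first count is the observation behind the estimator of Gao et al (2017, Lemmas 1 and 7), who justify it through branching processes. The weights are reproductive values in the sense of Fisher (1930), and their sum is a discrete-time relative of the martingale of Nerman (1981). For the MDA statements we use the interpolation of Anderson (1970), with the classical von Mises and monotone density arguments (de Haan and Ferreira, 2006; Bingham et al, 1987), which we write out.

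Section 2 defines the model and states the results, and Section 3 compares the two proofs. The main argument is in Appendices A.1 and A.2, and the Gumbel limit is in Appendix A.3. The theorems take the limiting distribution as given, but Appendix A.4 also proves its existence by elementary means.

## 2 General Preferential Attachment Model

We first describe the model and its limiting degree distribution, and then turn to the tail of that distribution.

### 2.1 From counting nodes to the limiting degree distribution

Let $b:\{0,1,2,\dots\}\to(0,\infty)$ be non-decreasing. As in the theoretical results of Boughen et al (2025), each new node brings one edge, and the degree of a node is the number of edges it has received. At time $n=1$ there is a single node of degree $0$. At time $n$ there are $n$ nodes, and the next node attaches to node $u$ with probability $b(\deg u)/W_n$, where

$$W_n=\sum_u b(\deg u)\ \ge\ n\,b(0).$$

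The *Malthusian parameter* $\lambda^*>0$ is defined by

$$\hat\rho(\lambda^*)=1,\qquad \hat\rho(\lambda)=\sum_{k=0}^\infty\prod_{i=0}^k\frac{b(i)}{\lambda+b(i)}.\tag{1}$$

The characterisation is stated in terms of $\lambda^*$, so we assume throughout that it exists. Divergence of $\sum_k1/b(k)$ does not ensure this: for $b(k)=(k+2)\log(k+2)$, the terms in (1) have order $(\log k)^{-\lambda}$. Existence does follow from the condition of Rudas et al (2007), which can be written as

$$1<\hat\rho(\mu)<\infty\quad\text{for some }\mu>0.\tag{2}$$

Every bounded $b$ satisfies (2), because $b(0)/\lambda\le\hat\rho(\lambda)\le\sup_k b(k)/\lambda$.

Let $T_k(n)$ be the number of nodes with degree greater than $k$ at time $n$, so that $T_{-1}(n)=n$. Let $N_k(n)=T_{k-1}(n)-T_k(n)$ be the number with degree $k$. A distribution $F$ on the non-negative integers, with survival function $\bar F=1-F$, is the *limiting degree distribution* if

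$$T_k(n)/n\longrightarrow\bar F(k)\quad\text{in probability, for every }k.\tag{3}$$

Appendix A.2 shows that (1) and (3) alone force

$$\bar F(k)=p_k:=\prod_{i=0}^k\frac{b(i)}{\lambda^*+b(i)}.\tag{4}$$

Appendix A.4 shows that the limit in (3) exists, almost surely, under Condition (2).

### 2.2 Tail behaviour from the preference function

We use the following terms.

- $F$ is *long-tailed* if $\bar F(k+1)/\bar F(k)\to1$.
- $F$ is *regularly varying* with tail index $\gamma>0$ if $\bar F(st)/\bar F(t)\to s^{-\gamma}$ as $t\to\infty$, for all $s>0$.
- $F$ is *in the Gumbel MDA* if $n\bar F(c_n+d_ny)\to e^{-y}$ for all real $y$, for some $c_n$ and $d_n>0$. It is *in the Fréchet MDA* with index $\gamma$ if $n\bar F(d_ny)\to y^{-\gamma}$ for all $y>0$, for some $d_n>0$.
- $F$ is *recovered to* an MDA if it agrees on the integers with a distribution in that MDA.

Shimura's quantity is

$$\Omega(F,k)=\left(\log\frac{\bar F(k+1)}{\bar F(k+2)}\right)^{-1}-\left(\log\frac{\bar F(k)}{\bar F(k+1)}\right)^{-1},\tag{5}$$

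and, following Boughen et al (2025), we call $F$ *light-tailed* if $\Omega(F,k)\to0$.

Write $x_k=b(k)/\lambda^*$ and $h(x)=1/\log(1+1/x)$. Equation (4) and the identity $1/h(x)=\int_x^{x+1}\mathrm ds/s$ give, respectively,

$$\Omega(F,k)=h(x_{k+2})-h(x_{k+1})\qquad\text{and}\qquad x\le h(x)\le x+1.\tag{6}$$

Both theorems of Boughen et al (2025) come from one inequality, proved in Appendix A.1. For every $k\ge0$,

$$q_k\,\frac{b(k+2)-b(k+1)}{\lambda^*}\ \le\ \Omega(F,k)\ \le\ \frac1{q_k}\,\frac{b(k+2)-b(k+1)}{\lambda^*},\tag{7}$$

where $q_k=\bar F(k+1)/\bar F(k)=x_{k+1}/(1+x_{k+1})$.

**Theorem 2.1.** *Suppose that a GPA model has a bounded preference function and limiting degree distribution $F$. Then $\Omega(F,k)\to0$. Moreover, $F$ is recovered to the Gumbel MDA but does not belong to it.*

**Theorem 2.2.** *Suppose that a GPA model has preference function $b(k)\to\infty$ and limiting degree distribution $F$. Then $F$ is long-tailed, and*

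$$\lim_{k\to\infty}\Omega(F,k)=\lim_{k\to\infty}\frac{b(k+1)-b(k)}{\lambda^*},$$

*where each limit exists if the other does.*

Both proofs are in Appendix A.1.

To pass to domains of attraction, we interpolate $\log\bar F$ linearly. For $t\ge-1$, set

$$\sigma(t)=h(x_{\lfloor t\rfloor+1}),\qquad \bar G(t)=\exp\left(-\int_{-1}^t\frac{\mathrm du}{\sigma(u)}\right).\tag{8}$$

By (4), $\bar G$ is a continuous survival function that agrees with $\bar F$ on the integers. In particular, $\bar F(t)\sim\bar G(t)$ when $F$ is long-tailed. Define $t_n$ by $\bar G(t_n)=1/n$. Appendix A.3 shows that, if $F$ is light-tailed,

$$n\,\bar G\big(t_n+y\,\sigma(t_n)\big)\longrightarrow e^{-y}\quad\text{for all real }y.\tag{9}$$

**Corollary 2.3.** *In the setting of Theorem 2.2:*

- *$F$ is light-tailed exactly when $b(k+1)-b(k)\to0$, and it is then in the Gumbel MDA.*
- *$F$ is regularly varying with tail index $\gamma$ exactly when $b(k)/k\to\lambda^*/\gamma$, and it is then in the Fréchet MDA. In particular, if $b(k+1)-b(k)$ converges to $c$, then $F$ is regularly varying exactly when $c>0$, with tail index $\lambda^*/c$.*

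*Proof.* By Theorem 2.2, $\bar F\sim\bar G$. The first statement follows from that theorem and (9).

For the second, the bounds on $h$ in (6) show that $b(k)/k\to\lambda^*/\gamma$ is equivalent to $t/\sigma(t)\to\gamma$. If this holds, then

$$\log\frac{\bar G(t)}{\bar G(st)}=\int_t^{st}\frac{\mathrm du}{\sigma(u)}\longrightarrow\gamma\log s.$$

This is regular variation, and taking $t=t_n$ gives $n\bar F(st_n)\to s^{-\gamma}$.

Conversely, suppose that the integral tends to $\gamma\log s$ for all $s>1$. Since $\sigma$ is non-decreasing, the integral lies between $(s-1)t/\sigma(st)$ and $(s-1)t/\sigma(t)$. Hence

$$\frac{\gamma\log s}{s-1}\le\liminf_{t\to\infty}\frac t{\sigma(t)}\le\limsup_{t\to\infty}\frac t{\sigma(t)}\le\frac{\gamma s\log s}{s-1},$$

and we let $s\downarrow1$. Finally, $b(k+1)-b(k)\to c$ implies $b(k)/k\to c$. $\square$

The following special cases illustrate the results.

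(a) For uniform attachment, $b$ is constant, and (7) gives $\Omega(F,k)=0$ for every $k$.

(b) For $b(k)=k+\varepsilon$, one has $\hat\rho(\lambda)=\varepsilon/(\lambda-1)$ when $\lambda>1$ (Rudas et al, 2007), so the tail index is $1+\varepsilon$. The Barabási–Albert model is the case $\varepsilon=1$.

(c) The spliced preference function of Boughen et al (2025) is eventually linear with slope $\beta>0$, so its tail index is $\lambda^*/\beta$.

(d) The function $b(k)=2\lfloor k/2\rfloor+2$ lies between $k+1$ and $k+2$, so by (b) it satisfies (2) with $\mu=3/2$. Here $F$ is regularly varying, although the increments alternate between $0$ and $2$.

Corollary 2.3 of Boughen et al (2025) states that regular variation *requires* the increments to converge to a positive limit. Case (d) shows that this direction must be read under the assumption that the increments converge, which is how it appears above.

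## 3 Conclusion and Discussion

We obtained the tail characterisation of the GPA model from its attachment rule. The largest saving is in Equation (4). The continuous-time embedding and Nerman's theorem are replaced by two one-step expectations, and we never need to show that $W_n/n$ converges.

The later steps are also shorter. The original proof computes the limit of $\Omega(F,k)$ separately for bounded and unbounded $b$, the latter through a second-order expansion of the logarithm. Inequality (7) covers both cases, uses only first-order bounds, and holds at every degree. Shimura's criteria are replaced by direct evaluation of the integral in (8).

Like the original results, ours concern trees. Since the counting argument does not use the independence of subtrees, it may also be useful for models in which new nodes bring several edges.

## Appendix A Proofs and Derivations

We write $\mathbb E_n$ for expectation given the history up to time $n$, and $\Delta$ for the change from time $n$ to time $n+1$. There are finitely many histories up to any fixed time, so these expectations are finite sums.

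### A.1 Proof of Theorems 2.1 and 2.2

Differentiating $h$ and using the bounds in (6) gives

$$\frac x{x+1}\ \le\ h'(x)=\frac{h(x)^2}{x(x+1)}\ \le\ \frac{x+1}x.$$

Thus $q_k\le h'\le1/q_k$ on $[x_{k+1},x_{k+2}]$, and the mean value theorem yields (7).

If $b(k)\to\infty$, then $q_k\to1$. This says that $F$ is long-tailed, and (7) gives the rest of Theorem 2.2.

If $b$ is bounded, its increments tend to $0$ while $q_k\ge q_0>0$, so (7) gives $\Omega(F,k)\to0$. By (9), $F$ is recovered to the Gumbel MDA. Also $q:=\sup_k x_k/(1+x_k)<1$, so for $t'>t$ the ratio $\bar F(t')/\bar F(t)$ is either equal to $1$ or at most $q$. Therefore $\bar F(c_n+d_ny)/\bar F(c_n)$ cannot tend to $e^{-y}$ when $q<e^{-y}<1$, and $F$ is not in the Gumbel MDA. $\square$

### A.2 Derivation of Equation (4)

Let $f(k)=\bar F(k-1)-\bar F(k)$ and $a_n=\mathbb E[n/W_n]$.

*The form of the limit.* The count $T_k$ rises by one exactly when a node of degree $k$ is chosen. Since $n/W_n\le1/b(0)$, Equation (3) and bounded convergence give

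$$\mathbb E[\Delta T_k(n)]=b(k)\,\mathbb E\left[\frac{N_k(n)}n\cdot\frac n{W_n}\right]=b(k)f(k)\,a_n+o(1).$$

Average over $n\le M$ and let $M\to\infty$. The left side telescopes and tends to $\bar F(k)$. Choosing one $k$ with $f(k)>0$ shows that the averages of $a_n$ converge to some $a\ge0$. Then $\bar F(k)=a\,b(k)f(k)$ for every $k$, and since $\bar F(-1)=1$,

$$\bar F(k)=\prod_{i=0}^k\frac{a\,b(i)}{1+a\,b(i)}.$$

It remains to show that $a=1/\lambda^*$.

*The upper bound.* There are $\sum_{k\ge0}T_k(n)=n-1$ edges, so $\sum_{k\ge0}\bar F(k)\le1$. If $a>1/\lambda^*$, then $\bar F(k)>p_k$ for all $k\ge0$, whereas $\sum_{k\ge0}p_k=1$ by (1). Hence $a\le1/\lambda^*$.

*The lower bound.* Define

$$v(k)=\sum_{j=0}^\infty\prod_{i=0}^j\frac{b(k+i)}{\lambda^*+b(k+i)},\qquad V_n=\sum_u v(\deg u).$$

By (1), each $v(k)$ is finite and $v(0)=1$. Since $b$ is non-decreasing, $v(k)\ge1$. So $V_1=1$ and $V_n\ge n$. Taking out the factor with $i=0$ gives $(\lambda^*+b(k))\,v(k)=b(k)\,(1+v(k+1))$, that is,

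$$b(k)\,\big[1+v(k+1)-v(k)\big]=\lambda^*v(k).$$

The bracket is the change in $V_n$ when the new node attaches to a node of degree $k$. Summing over the nodes, and then using $\log(1+z)\le z$, we obtain

$$\mathbb E_n[\Delta V_n]=\frac{\lambda^*V_n}{W_n},\qquad \mathbb E_n[\Delta\log V_n]\le\frac{\lambda^*}{W_n}.\tag{A1}$$

Consequently

$$\log M\le\mathbb E[\log V_M]\le\lambda^*\sum_{n<M}\frac{a_n}n=(\lambda^*a+o(1))\log M,$$

where the last step is summation by parts. Hence $a\ge1/\lambda^*$. $\square$

### A.3 Derivation of Equation (9)

By (6), the step function $\sigma$ jumps by $\Omega(F,k)$ at $k+1$. These jumps tend to $0$, so $\sigma(t)=o(t)$. Fix $y$. For $|u|\le|y|$, there are at most $|y|\sigma(t)+1$ jumps between $t$ and $t+u\sigma(t)$, and for large $t$ they all lie beyond $t/2$. As $\sigma\ge h(x_0)>0$, it follows that $\sigma(t+u\sigma(t))/\sigma(t)\to1$ uniformly in such $u$. Therefore

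$$\frac{\bar G(t+y\sigma(t))}{\bar G(t)}=\exp\left(-\int_0^y\frac{\sigma(t)\,\mathrm du}{\sigma(t+u\sigma(t))}\right)\longrightarrow e^{-y}.$$

Taking $t=t_n$ gives (9). $\square$

### A.4 Existence of the limit in Equation (3)

The proofs above do not depend on this subsection. Here we reprove, for non-decreasing $b$, the result of Rudas et al (2007) that Condition (2) implies $T_k(n)/n\to p_k$ almost surely. We use (A1), whose proof did not involve (3), and the function $\varphi(r)=r-1-\log r\ge0$, a standard Lyapunov function in population dynamics (Goh, 1977). Put

$$r_k(n)=\frac{T_k(n)+1}{(n+1)\,p_k},\qquad p_{-1}=1,\qquad r_{-1}(n)=1.$$

We must show that $r_k(n)\to1$.

*Step 1: a telescoping inequality.* Let $X_k(n)=\sum_{i=1}^{T_k(n)}1/i-\log V_n$. Then $X_k(1)=0$, and $X_k(n)\le1$ because $T_k(n)\le n\le V_n$. By (A1),

$$W_n\,\mathbb E_n[\Delta X_k]\ \ge\ \frac{b(k)N_k}{T_k+1}-\lambda^*=(\lambda^*+b(k))\left(\frac{r_{k-1}}{r_k}-1\right)\ \ge\ (\lambda^*+b(k))\log\frac{r_{k-1}}{r_k}.$$

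Divide by $(\lambda^*+b(k))W_n$, take expectations, and sum over $n<M$ and $0\le k\le j$. This gives

$$\sum_{n<M}\mathbb E\left[\frac{-\log r_j(n)}{W_n}\right]\le\sum_{k=0}^j\frac1{\lambda^*+b(k)}\le\frac1{\lambda^*}\log\frac1{p_j}.\tag{A2}$$

*Step 2: summing over degrees.* Since $\mu<\lambda^*$, there is $\delta\in(0,1)$ such that $(1+\lambda^*z)^{1-\delta}=1+\mu z$ at $z=1/b(0)$. By concavity, the left side is at least the right side for $0\le z\le1/b(0)$. Hence

$$S:=\sum_{j\ge0}p_j^{1-\delta}\le\hat\rho(\mu)<\infty.$$

Write $r_j=y_j+\eta_j$, where $\eta_j=1/((n+1)p_j)$ and $y_j=\eta_jT_j(n)$, and set

$$g_j(n)=y_j-1+\eta_j^\delta/\delta-\log r_j.$$

If $\eta_j\le1$, then $g_j\ge\varphi(r_j)\ge0$. If $\eta_j>1$, then $\log r_j\le y_j+\log\eta_j\le y_j+(\eta_j^\delta-1)/\delta$, so again $g_j\ge0$. Counting edges gives $\sum_{j\ge0}p_j(y_j-1)\le0$. Multiplying (A2) by $p_j$, summing over $j$ and using $\log(1/p_j)\le p_j^{-\delta}/\delta$, we find

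$$\sum_{n\ge1}\sum_{j\ge0}p_j\,\mathbb E\left[\frac{g_j(n)}{W_n}\right]\le\frac S{\delta\lambda^*}+\frac S{\delta\,b(0)}\sum_{n\ge1}n^{-1-\delta}<\infty.$$

Fix $j$ and write $r(n)=r_j(n)$. Since $\eta_j\le1$ for large $n$, we conclude that $\sum_n\mathbb E[\varphi(r(n))/W_n]<\infty$.

*Step 3: convergence.* The sequence $r(n)$ is bounded and moves by at most $1/(np_j)$ at step $n$. It rises only when $T_j$ does, so $\mathbb E_n[(\Delta r(n))^+]\le b(j)/(p_jW_n)$. By Step 2, almost surely,

$$\sum_n\varphi(r(n))\,(\Delta r(n))^+<\infty\qquad\text{and}\qquad\sum_n\frac{\varphi(r(n))}{W_n}<\infty.$$

Let $0<\alpha<\beta$ with $1\notin[\alpha,\beta]$. Each sufficiently late upcrossing of $[\alpha,\beta]$ adds at least $\tfrac12(\beta-\alpha)\min_{[\alpha,\beta]}\varphi>0$ to the first sum. Every such interval is therefore crossed only finitely often, so $r(n)$ converges.

Finally, (A1) shows that $V_M\exp(-\lambda^*\sum_{n<M}1/W_n)$ has expectation at most $1$. As $V_M\ge M$,

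$$\mathbb E\left[\exp\left(-\lambda^*\sum_{n<M}\frac1{W_n}\right)\right]\le\frac1M,$$

and so $\sum_n1/W_n=\infty$ almost surely. The second sum above can then be finite only if the limit of $r(n)$ is $1$. $\square$
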